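# Universal Alignment for Canonicalization: The Optimal Exponent for Compact Groups on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonicalization makes a model invariant by replacing each input with a representative of its orbit. A target is $\beta$-aligned with a canonicalization if canonicalized polynomials of degree $k$ approximate it with error $O(k^{-\beta})$. Invariant targets of Sobolev smoothness $s$ are always $s$-aligned, and larger exponents have been treated as an assumption on the target. We determine the largest exponent that one canonicalization can give to all these targets at once. For a closed group $G\subseteq O(d)$ whose orbit space in $S^{d-1}$ has dimension $q\ge1$, it is exactly $s(d-1)/q$. The known exponent is therefore optimal precisely for finite groups. We also prove that, for every Borel canonicalization, a universal exponent above $s\max\{1,(d-1-q)/q\}$ requires polynomials of stretched-exponential size. This second threshold is sharp for targets supported in a tube around a principal orbit.

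## 1 Introduction

Group averaging and canonicalization both turn a generic base class into an invariant one. Tahmasebi & Jegelka (2025) compared them for finite groups and polynomials of degree $k$ on the sphere. For a target of smoothness $s$, their bound for group averaging has squared bias $k^{-2s}$. Their bound for canonicalization has larger variance and squared bias $k^{-2\beta}$, where $\beta$ is the alignment exponent. The second bound wins for large samples when $\beta>s$.

Their Proposition 3 guarantees only $\beta=s$. Anything more seems to require knowledge of the target, as when sorting is paired with a target built from minima and maxima. This raises the following question:

> How much alignment can a canonicalization provide if it is chosen before the target?

We answer it for every closed subgroup of $O(d)$ that is not transitive on the sphere. Write $m=d-1=q+r$, where $r$ is the largest dimension of an orbit. The base class has dimension of order $k^m$, but averaging keeps only $O(k^q)$ dimensions. We show that a suitable canonicalization recovers the rest and converts them into resolution on the orbit space: degree $k$ after canonicalization simulates degree of order $k^{m/q}$ after averaging.

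The construction places the representatives on a transcendental graph, where monomials become exponentials with very closely spaced frequencies. The graph must meet every orbit, so it has to degenerate near small orbits. The main difficulty is to keep the full exponent for targets that concentrate there.

In summary, this paper proves the following:

- For each $s>0$, one canonicalization makes every invariant $H^s$ target $(sm/q)$-aligned, and none does better. It can be chosen arbitrarily close to ordinary registration against a template.
- Universal exponents above $s\max\{1,r/q\}$ require very large base polynomials, however irregular the Borel canonicalization is. The threshold is sharp for targets supported in a principal tube.
- For infinite groups, $s>m/2$ and large fixed degree, clipped least squares with this canonicalization has smaller worst-case risk than group averaging once the sample is large. No alignment assumption is needed.

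## 2 Related Work

Canonicalization was developed as a general route to invariance by Kaba et al. (2023), and it often cannot be continuous (Dym et al., 2024). Our model and the notion of alignment come from Tahmasebi & Jegelka (2025). To our knowledge, their exponent $s$ was the best guarantee valid for all Sobolev targets. Sverdlov et al. (2026) show that covering-number bounds for canonicalized Lipschitz models are at best those of averaged models. Siegel et al. (2026) obtain ReLU approximation rates governed by the quotient dimension. Neither work studies the rate at which a canonicalization can improve a fixed linear base class. Minimax rates under invariance are due to Tahmasebi & Jegelka (2023).

The closest mathematical precedent is the study of efficient polynomial approximation on planar curves by Newman & Raymon (1968). Passow & Raymon (1970) found the $L^2$ degree of approximation $k^{-3/2}$ on $y=x^\alpha$, $0\le x\le1$, for irrational $\alpha$. The idea that a non-algebraic curve improves approximation belongs to this line of work. We need the full dimension-counting rate, in every dimension and codimension, on a set that meets all orbits.

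Our frequencies come from the number-field construction of Perron (1921). The extrapolation step is close in spirit to the Schwarz lemmas of transcendence theory (Waldschmidt, 1979). The digit encoding in Theorem 5(c) is of the kind used for Kolmogorov–Arnold representations (Schmidt-Hieber, 2021).

## 3 Problem Statement

### 3.1 Learning with Invariances

Let $S=S^{d-1}$, let $m=d-1$, and let $\mu$ be the uniform probability measure. We write $\|\cdot\|$ and $\operatorname{dist}$ for the norm and distance in $L^2(\mu)$, and $\|\cdot\|_\infty$ for the supremum norm on $S$. If $f=\sum_j f_j$ is the expansion in spherical harmonics, set $\|f\|_{H^s}^2=\sum_j(1+j)^{2s}\|f_j\|^2$.

Let $G\subseteq O(d)$ be closed, and let $H^s_G$ be the invariant functions in $H^s$. Let $r$ be the largest dimension of an orbit in $S$. **Throughout, we assume $q:=m-r\ge1$.** Note that $r=0$ exactly when $G$ is finite.

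### 3.2 Group Averaging and Canonicalization

Let $\mathcal F^k$ be the polynomials of degree at most $k$ on $S$. Averaging over $G$ produces the subspace $\mathcal F^k_{\rm GA}$ of invariant polynomials. A *canonicalization* is a Borel map $\pi:S\to S$ with $\pi(x)\in Gx$ and $\pi(gx)=\pi(x)$. It produces
$$\mathcal F^k_{\rm CAN}(\pi)=\{p\circ\pi:p\in\mathcal F^k\}.$$

Fix a template $v\in S$ with $\dim Gv=r$. *Registration* is the canonicalization $\pi_0$ that selects the point of $Gx$ closest to $v$, with ties broken lexicographically.

**Definition 1 (Alignment).** An invariant function $f$ is *$\beta$-aligned* with $\pi$ if there are $p_k\in\mathcal F^k$ with $\|p_k\circ\pi-f\|=O(k^{-\beta})$. For $a>0$, it is *$(\beta,a)$-aligned* if these polynomials can also be chosen with $\|p_k\|_\infty=O(\exp(k^a))$. It is *stably $\beta$-aligned* if it is $(\beta,a)$-aligned for every $a>0$.

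### 3.3 Setup and Conventions

By the principal orbit and slice theorems (Bredon, 1972), some invariant open set $U\subseteq S$ is equivariantly diffeomorphic to $(-1,2)^q\times O$, where $O$ is an orbit of dimension $r$. We write $(z,o)$ for these coordinates, so that $z$ labels the orbit. We call $\Omega=\{x\in U:z(x)\in[0,1]^q\}$ a *principal tube*, and fix one from now on.

Constants $c,C>0$ may change from line to line. They may depend on $G$ and other fixed parameters, but never on the degree or the sample size.

## 4 Main Results

### 4.1 Expressive Power

Every canonicalization satisfies $\mathcal F^k_{\rm CAN}(\pi)\supseteq\mathcal F^k_{\rm GA}$. Up to a negligible error, a much stronger inclusion is possible.

**Theorem 2 (Simulating higher degrees).** *For every $A,\varepsilon>0$, there are a canonicalization $\pi$ with $\sup_x|\pi(x)-\pi_0(x)|\le\varepsilon$ and constants $c,C>0$ such that*
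$$\operatorname{dist}\big(F,\mathcal F^k_{\rm CAN}(\pi)\big)\le Ck^{-A}\|F\|$$
*for all $k\ge1$, all $K\le ck^{m/q}$ and all $F\in\mathcal F^K_{\rm GA}$.*

The proof is in Appendix C and uses the exponential sums of Appendix B.

For intuition, consider the curve $(e^t,e^{\sqrt2t})$ with $t$ in a bounded interval. Monomials of degree at most $k$ restrict to about $k^2$ distinct exponentials, all with frequencies $O(k)$. Their span behaves like the polynomials in $t$ of degree about $k^2$. A canonicalization can bend its image in this way because it is free to move along orbits.

### 4.2 The Optimal Alignment Exponent

**Theorem 3 (Universal alignment).**

*(a) For every $s_0>0$, there is a canonicalization $\pi$ such that, for all $0<s\le s_0$, $f\in H^s_G$ and $k\ge1$,*
$$\operatorname{dist}\big(f,\mathcal F^k_{\rm CAN}(\pi)\big)\le Ck^{-sm/q}\|f\|_{H^s}.$$
*It can be chosen arbitrarily close to $\pi_0$ in the uniform distance.*

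*(b) For every canonicalization and every $s>0$, some $f\in H^s_G$ is not $\beta$-aligned for any $\beta>sm/q$.*

*(c) For both $\mathcal F^k_{\rm GA}$ and $\mathcal F^k_{\rm CAN}(\pi_0)$, the worst approximation error over the unit ball of $H^s_G$ is at least $ck^{-s}$.*

The proof is in Appendix D. Parts (b) and (c) follow from the classical argument for Kolmogorov widths.

**Remark 4.** Part (b) uses only linearity and the dimension of $\mathcal F^k$. Thus no linear symmetrization of $\mathcal F^k$, including averaging over any fixed frame, has a better universal exponent than the canonicalization in (a).

### 4.3 The Limit of Stable Alignment

The next theorem determines when large polynomials are unavoidable. Dimension counting does not suffice here, since the image of a Borel canonicalization can be dense in the sphere.

**Theorem 5 (Stable alignment).** *Let $s>0$.*

*(a) If $\beta>s\max\{1,r/q\}$, there is $a>0$ such that, for every canonicalization, some $f\in H^s_G$ supported in $\Omega$ is not $(\beta,a)$-aligned.*

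*(b) If $G$ fixes a point of $S$, the same conclusion holds for every $\beta>s$, with no restriction on the support of $f$.*

*(c) If $r>q$ and $0<\beta<sr/q$, there is a canonicalization with which every $f\in H^s_G$ supported in $\Omega$ is $\beta$-aligned, using polynomials with $\|p_k\|_\infty=O(k^{C})$.*

The proof is in Appendix E. Informally, a polynomial of moderate size reads only the first $\log_2k$ binary digits of its input. To resolve later digits of $z$, it must find them among the early digits of $o$. This is required at every scale, so $o$ must store almost all the digits of $z$ that are resolved. The available capacity is therefore $r$ digits per scale, rather than $q+r$.

**Example 6.** Spectral truncation makes every $f\in H^s_G$ stably $s$-aligned. Theorems 3 and 5 therefore give these optimal exponents over all of $H^s_G$:

| Action | Averaging | Best canonicalization | Best stable canonicalization |
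|---|---|---|---|
| Finite group | $s$ | $s$ | $s$ |
| $SO(2)$ on $S^2$ | $s$ | $2s$ | $s$ |
| $O(d-1)$ fixing an axis | $s$ | $(d-1)s$ | $s$ |
| $SO(3)$ on $N\ge3$ points in $\mathbb R^3$ | $s$ | $\frac{3N-1}{3N-4}s$ | $s$ |

### 4.4 Generalization and Sample Complexity

Suppose we observe $n\ge2$ i.i.d. pairs $(x_i,f^\star(x_i)+\epsilon_i)$, where $x_i\sim\mu$ and the noise is independent, centered and of variance at most $\sigma^2$. Assume $s>m/2$, and let $B$ bound the supremum norm on the unit ball of $H^s$. Let $\widehat f_{\rm CAN}$ be the least-squares estimator in $\mathcal F^k_{\rm CAN}(\pi)$, clipped to $[-B,B]$.

**Corollary 7.** *Let $\pi$ be as in Theorem 3(a), with $m/2<s\le s_0$. Uniformly over $f^\star$ in the unit ball of $H^s_G$,*
$$\mathbb E\|\widehat f_{\rm CAN}-f^\star\|^2\le C(1+\sigma^2)\frac{k^m\log n}{n}+Ck^{-2sm/q}.$$
*If $G$ is infinite, $k$ is large and $n/\log n\ge C(1+\sigma^2)k^{2s+m}$, this is below the worst-case risk of every estimator with values in $\mathcal F^k_{\rm GA}$.*

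The proof is in Appendix F. The power $k^{2s+m}$ is the one in the critical sample size of Tahmasebi & Jegelka (2025). Here it appears without an alignment hypothesis, and the comparison is with a lower bound for averaging.

**Remark 8.** Choosing $k^m\asymp(n/\log n)^{q/(2s+q)}$ gives risk $O((\log n/n)^{2s/(2s+q)})$. This is the invariant minimax rate up to a logarithm (Tahmasebi & Jegelka, 2023). Averaging can reach it too, but by Theorem 3(c) it needs a base class of dimension at least $c(n/\log n)^{m/(2s+q)}$. With tuned degrees, the gain is thus in the size of the base class and not in the minimax rate.

## 5 Conclusion

For non-transitive compact groups on the sphere, the best universal alignment exponent is $sm/q$. When $r\le q$ or the action has a fixed point, any universal gain over $s$ requires stretched-exponentially large polynomials.

We do not claim that our canonicalization is continuous or efficiently computable. It depends on the smoothness bound $s_0$, and we do not know whether one map serves all $s$. When $r>q$ and there is no fixed point, the best stable exponent for unrestricted targets lies between $s$ and $sr/q$, and we have not determined it.

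## A Background

We use the following standard facts.

**(F1) Spherical polynomials.** We have $\dim\mathcal F^k\le Ck^m$, and $\|p\|_\infty\le Ck^{m/2}\|p\|$ on $\mathcal F^k$. The orthogonal projection $\Pi_K$ onto $\mathcal F^K$ commutes with $G$, and $\|f-\Pi_Kf\|\le(K+1)^{-s}\|f\|_{H^s}$. For $\Phi\in C^j(S)$, some $p\in\mathcal F^k$ satisfies $\|\Phi-p\|_\infty\le C_jk^{-j}\|\Phi\|_{C^j}$ (Ragozin, 1970).

**(F2) Polynomial inequalities.** Let $P$ be univariate of degree at most $J$, with $|P|\le1$ on $[-1,1]$. Chebyshev's inequality gives $|P(x)|\le(2|x|)^J$ for real $|x|\ge1$. Bernstein's inequality gives $|P'(x)|\le J/\sqrt{1-x^2}$ for $|x|<1$.

A multivariate polynomial of degree at most $J$ that is bounded by one on a fixed cube has absolute coefficient sum at most $C^J$. A homogeneous polynomial $p$ of degree $k$ satisfies $|\nabla p|\le k\|p\|_\infty$ on $S$ (Kellogg, 1928). Finally,
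$$\sum_{j>J}\frac{x^j}{j!}\le\Big(\frac xJ\Big)^J\sum_{j\ge0}\frac{J^j}{j!}=\Big(\frac{ex}J\Big)^J\qquad(0\le x\le J).\tag{1}$$

**(F3) Semialgebraic sets.** Closed subgroups of $O(d)$ are real algebraic. A semialgebraic set has the same dimension as its Zariski closure. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^N\le C|f|$ for some $N$. This is the Łojasiewicz inequality (Bochnak et al., 1998).

If a polynomial $Q$ is not identically zero on $S$, then $\mu\{|Q|\le\delta\}\le C\delta^c$. This follows by applying the Remez inequality of Brudnyi & Ganzburg (1973) in two stereographic charts.

**(F4) Sobolev functions on the tube.** For $s\ge0$ and $h$ supported in $[0,1]^q$, the function $h\circ z$, extended by zero, satisfies $\|h\circ z\|_{H^s}\asymp\|h\|_{H^s(\mathbb R^q)}$.

Partition $[0,1]^q$ into cubes $I$ of side $\delta$. For $s>0$, let $T_I$ be the $L^2(I)$ projection of $h$ onto polynomials of degree less than $s$. Then $\sum_I\|h-T_I\|_{L^2(I)}^2\le C\delta^{2s}\|h\|_{H^s}^2$ (Dupont & Scott, 1980).

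## B Exponential Sums

In this appendix $r\ge1$, and $|\cdot|$ is the maximum norm. Given $\alpha_1,\dots,\alpha_r\in\mathbb R^q$, define
$$\lambda(b)=b'+\sum_{i=1}^rb''_i\alpha_i,\qquad b=(b',b'')\in\mathbb R^q\times\mathbb R^r.$$

**Lemma 9.** *The $\alpha_i$ can be chosen so that, for all large $X$ and every $\nu\in\mathbb R^m$, some $b\in\mathbb Z^m$ satisfies $|b-\nu|\le X$ and $|\lambda(b-\nu)|\le CX^{-r/q}$.*

*Proof.* Take a totally real number field of degree $m$. Let $\Sigma$ be the invertible matrix whose columns list the $m$ embeddings of the elements of an integral basis. For $T\ge1$, let $D_T=\operatorname{diag}(T^rI_q,T^{-q}I_r)$.

The lattice $D_T\Sigma\mathbb Z^m$ has covolume independent of $T$. The coordinates of any nonzero lattice vector multiply to the norm of a nonzero algebraic integer, so the vector has length at least one. By Minkowski's second theorem, all successive minima are bounded uniformly in $T$. The same then holds for the covering radius.

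Hence some $b\in\mathbb Z^m$ satisfies $|D_T\Sigma(b-\nu)|\le C$. After reordering the basis, the first $q$ rows of $\Sigma$ equal an invertible matrix times $(I_q\mid\alpha_1\cdots\alpha_r)$. This defines the $\alpha_i$. We obtain $|\lambda(b-\nu)|\le CT^{-r}$ and $|b-\nu|\le CT^q$. Choose $T$ so that the last bound equals $X$. ∎

**Lemma 10.** *There are $c,C>0$, depending only on $q$, with the following property. Let $J\ge1$, and suppose every point of $[-1,1]^q$ is within $c/J$ of a finite set $\mathcal E$. Then every real polynomial $P$ of degree at most $J$ satisfies*
$$|P(\zeta)|\le\big(C(1+|\zeta|)\big)^J\max_{\mathcal E\cap[-1,1]^q}|P|\qquad(\zeta\in\mathbb R^q).$$

*Proof.* Normalize $P$ to have maximum modulus one on $[-\frac12,\frac12]^q$. Chebyshev's inequality on lines through the origin gives $|P(\zeta)|\le\max\{1,4|\zeta|\}^J$. It remains to find a point of $\mathcal E\cap[-1,1]^q$ where $|P|\ge C^{-J}$.

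Let $W=P\prod_i(1-\zeta_i^2)^J$, and let $|W|$ attain its maximum $W_*$ over $[-1,1]^q$ at $\zeta^*$. Then $W_*\ge(3/4)^{qJ}$ and $|P(\zeta^*)|\le4^J$. Consequently $\prod_i(1-(\zeta_i^*)^2)\ge(3/4)^q/4$, so $\zeta^*$ is bounded away from the boundary of the cube.

Bernstein's inequality in each variable gives $|\nabla W|\le CJW_*$ on a neighborhood of $\zeta^*$ of fixed radius. For small $c$, a point of $\mathcal E$ within $c/J$ of $\zeta^*$ therefore lies in the cube and satisfies $|P|\ge|W|\ge W_*/2$. ∎

Fix the $\alpha_i$ of Lemma 9, and put $\Lambda_\ell=\lambda(\{0,\dots,\ell\}^m)$.

**Lemma 11.** *There is $c_0>0$ such that the following holds for all large $\ell$. If $\xi\in\mathbb R^q$ and $|\xi|\le c_0\ell^{m/q}$, then $e^{\xi\cdot t}$ is within $\exp(-c_0\ell^{m/q})$ of $\operatorname{span}\{e^{\lambda\cdot t}:\lambda\in\Lambda_\ell\}$ in the uniform norm on $[0,2]^q$.*

*Proof.* Let $\nu_*=(\ell/2,\dots,\ell/2)$, $\lambda_*=\lambda(\nu_*)$ and $\rho=\ell/4$. For $\zeta\in[-1,1]^q$, apply Lemma 9 with $\nu=\nu_*+(\rho\zeta,0)$ and $X=\rho$. The resulting $b$ lies in $\{0,\dots,\ell\}^m$. Hence
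$$\mathcal E=(\Lambda_\ell-\lambda_*)/\rho$$
has a point within $C\ell^{-m/q}$ of $\zeta$. Lemma 10 thus applies with $J=\lfloor c_1\ell^{m/q}\rfloor$ for a small constant $c_1$. Since $m>q$, we have $J/\ell\to\infty$.

Let $\omega$ be a signed measure on $[0,2]^q$, of total variation at most one, that annihilates the span. The function
$$g(\zeta)=\int e^{(\lambda_*+\rho\zeta)\cdot t}\,d\omega(t)$$
vanishes on $\mathcal E$. Let $P$ be its Taylor polynomial of degree $J$ at zero. By (1),
$$|g(\zeta)-P(\zeta)|\le e^{C\ell}(C\ell|\zeta|/J)^J\qquad\text{whenever }2q\rho|\zeta|\le J.$$
In particular, $|P|\le e^{C\ell}(C\ell/J)^J$ on $\mathcal E\cap[-1,1]^q$. Lemma 10 now gives
$$|g(\zeta)|\le e^{C\ell}\big(C\ell(1+|\zeta|)/J\big)^J\qquad\text{whenever }2q\rho|\zeta|\le J.$$

Take $\zeta=(\xi-\lambda_*)/\rho$, so that $\ell(1+|\zeta|)\le C(\ell+|\xi|)$. If $c_0$ is small and $\ell$ is large, this $\zeta$ is in the allowed range, and
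$$\Big|\int e^{\xi\cdot t}\,d\omega\Big|\le e^{C\ell-2J}\le\exp(-c_0\ell^{m/q}).$$
The Hahn–Banach theorem completes the proof. ∎

## C Proof of Theorem 2

If $r=0$, take $\pi=\pi_0$ and $c=1$, and use $F\circ\pi=F$. Assume from now on that $r\ge1$.

**Step 1: the degenerate set.** Let $\mathfrak g$ be the Lie algebra of $G$. Choose orthonormal coordinates
$$x=(x_0,y,w)\in\mathbb R\times\mathbb R^q\times\mathbb R^r$$
in which $v=(1,0,0)$ and the $w$-space is $\mathfrak gv$. The first-order condition for registration shows that $\pi_0$ takes values in $S_0=S\cap\{w=0\}$.

Choose $B_1,\dots,B_r\in\mathfrak g$ so that the vectors $B_iv$ form the standard basis of the $w$-space. For $u=(x_0,y,0)$, let $\mathsf J(u)$ be the matrix with columns $w(B_iu)$, and put $h(x_0,y)=\det\mathsf J(u)$.

The polynomial $h(x_0,y)^2h(-x_0,y)^2$ is even in $x_0$. Substituting $x_0^2=1-|y|^2$ turns it into a polynomial in $y$ that equals one at $y=0$. Let $\Delta(y)$ be a positive multiple of it, scaled so that $0\le\Delta\le1$ on the unit ball. We also write $\Delta(x)$ for $\Delta(y(x))$. On $S_0$ we have $\Delta\le C|h|$, and hence
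$$\|\mathsf J(u)^{-1}\|_{\rm op}\le C/\Delta(u)\qquad\text{when }\Delta(u)>0.\tag{2}$$

The set $Z=\{u\in S_0:\Delta(u)=0\}$ has dimension at most $q-1$. All orbits have dimension at most $r$, so $GZ$ is semialgebraic of dimension less than $m$. By (F3), some polynomial $Q$ vanishes on $GZ$ but not identically on $S$.

Apply the Łojasiewicz inequality on $\{(u,x):u\in S_0,\ x\in Gu\}$. It gives $|Q(x)|^N\le C\Delta(u)$. Therefore
$$\mu\{x:\Delta(\pi_0(x))\le\delta\}\le C\delta^\kappa,\tag{3}$$
where $\kappa>0$ depends only on the choices made so far.

**Step 2: the canonicalization.** Fix a positive integer $R$ with
$$\frac{\kappa rR}{8q}\ge A+\frac{m^2}{2q}.\tag{4}$$
For $|y|\le1$, put $t_i=\log(2+y_i)\in[0,2]$ and $\theta=\Delta(y)^{1/R}$. For a small $\eta>0$, define
$$\varphi_i(y)=\eta^2\Delta(y)^2\,\theta\,e^{\alpha_i\cdot t/R}\quad(1\le i\le r),\qquad M=\{x\in S:w=\varphi(y)\}.$$

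We claim that for every $u\in S_0$ there is $x'\in Gu\cap M$ with
$$|x'-u|\le\varepsilon,\qquad\Delta(x')\ge\Delta(u)/2.\tag{5}$$
If $\delta:=\Delta(u)$ is zero, take $x'=u$. Otherwise, consider $x(\tau)=\exp(\sum_i\tau_iB_i)u$ for $|\tau|\le\eta\delta$. Uniformly in $u$,
$$|x(\tau)-u|\le C\eta\delta,\qquad w(x(\tau))=\mathsf J(u)\tau+e(\tau),\qquad|e(\tau)|\le C\eta^2\delta^2.$$
For small $\eta$, we get $\delta/2\le\Delta(x(\tau))\le2\delta$, and so $|\varphi(y(x(\tau)))|\le C\eta^2\delta^2$. By (2), the continuous map
$$\tau\longmapsto\mathsf J(u)^{-1}\big(\varphi(y(x(\tau)))-e(\tau)\big)$$
has norm at most $C\eta^2\delta\le\eta\delta$. Brouwer's theorem gives a fixed point. At this point $x(\tau)\in M$, and (5) holds if $\eta$ is small enough.

The pairs $(u,x')$ with $x'\in Gu\cap M$ satisfying (5) form a compact set. The lexicographically least admissible $x'$ is therefore a Borel function of $u$. Composing this function with $\pi_0$ defines a canonicalization $\pi$ with values in $M$, within $\varepsilon$ of $\pi_0$. By (3) and (5),
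$$\mu\{x:\Delta(\pi(x))\le\delta\}\le C\delta^\kappa.\tag{6}$$

**Step 3: functions available on $M$.** Let $\ell$ be large, and put $E=(2R+1)r\ell+2R$. For $b\in\{0,\dots,\ell\}^m$ and $0\le j<R$, consider the polynomial
$$\Delta(y)^{E-2j-(2R+1)\sum_ib_i''}\;w_1^j\;\prod_{i=1}^q(2+y_i)^{b_i'}\prod_{i=1}^rw_i^{Rb_i''}.$$
All exponents are nonnegative integers, and the degree is at most $C\ell$. On $M$, it is a nonzero constant multiple of
$$\Delta^E\,\theta^j\,e^{j\alpha_1\cdot t/R}\,e^{\lambda(b)\cdot t}.\tag{7}$$

**Step 4: absorbing the factor $\Delta^E$.** Let $L=\lfloor\ell^{r/(2q)}\rfloor$ and
$$\chi(\theta)=\big(1-(1-\theta)^L\big)^{RE}.$$
This polynomial is divisible by $\theta^{RE}=\Delta^E$ and takes values in $[0,1]$ on $[0,1]$. Moreover,
$$1-\chi(\theta)\le RE\,e^{-\sqrt L}\qquad(L^{-1/2}\le\theta\le1).\tag{8}$$
Its degree is $LRE=o(\ell^{m/q})$, and its absolute coefficient sum is at most $4^{LRE}$.

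Let $K\ge LRE$, and let $F\in\mathcal F^K_{\rm GA}$ have $\|F\|=1$. On $S$, write $F=F_0(y,w)+x_0F_1(y,w)$, where $F_0,F_1$ have degree at most $K$. Evaluating at $\pm x_0$ shows that both are bounded by $2\|F\|_\infty$ on the ball of radius $1/2$. By (F1) and (F2), their absolute coefficient sums are at most $C^K$.

In $\theta^{-RE}\chi(\theta)F_i(y,w)$, substitute $w=\varphi(y)$. Reduce the powers of $\theta$ using $\theta^R=\Delta(y)$, and then replace each coordinate $y_l$ by $e^{t_l}-2$. We obtain, on $M$, a finite expansion
$$\chi(\theta)F_i=\Delta^E\sum_{j=0}^{R-1}\theta^j\sum_\xi a_{j,\xi}\,e^{\xi\cdot t},\qquad|\xi|_\infty\le C_1K,\quad\sum_{j,\xi}|a_{j,\xi}|\le e^{C_1K}.\tag{9}$$
Indeed, each monomial becomes $\theta^j$ times a product of $O(K)$ fixed exponential sums. The constant $C_1$ does not depend on $K$ or $\ell$.

Now choose $K=\lfloor c_0\ell^{m/q}/(2C_1)\rfloor$, which exceeds $LRE$ for large $\ell$. Apply Lemma 11 to each frequency $\xi-j\alpha_1/R$ arising in (9). Multiply the approximant by the bounded function $\Delta^E\theta^je^{j\alpha_1\cdot t/R}$. By (7), the result is the restriction to $M$ of a polynomial of degree at most $C\ell$.

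Summing these terms and recombining $F_0$ and $F_1$ gives a polynomial $p$ of degree at most $C_2\ell$ with
$$\sup_M|p-\chi(\theta)F|\le C\exp(-c_0\ell^{m/q}/2).$$

**Step 5: the error.** We have $F\circ\pi=F$. Split the sphere according to whether $\Delta(\pi(x))\ge L^{-R/2}$. By (6), (8) and (F1),
$$\|p\circ\pi-F\|\le Ce^{-c_0\ell^{m/q}/2}+CK^{m/2}\big(RE\,e^{-\sqrt L}+L^{-\kappa R/4}\big).$$
By (4), this is at most $C\ell^{-A}$. Take $\ell=\lfloor k/C_2\rfloor$. Smaller values of $K$ are covered by inclusion, and bounded values of $k$ by enlarging $C$. ∎

## D Proof of Theorem 3

**(a)** Apply Theorem 2 with $A=s_0m/q$. Let $K=\lfloor ck^{m/q}\rfloor$ and $F=\Pi_Kf$. By (F1),
$$\operatorname{dist}\big(f,\mathcal F^k_{\rm CAN}(\pi)\big)\le(K+1)^{-s}\|f\|_{H^s}+Ck^{-A}\|f\|\le Ck^{-sm/q}\|f\|_{H^s}.$$

For the other parts, let $V\subset L^2(\mu)$ be a subspace of dimension at most $D$, where $D\ge1$. Put $K=\lfloor D^{1/q}\rfloor+1$. Divide $[0,1]^q$ into $K^q$ equal cubes, and place a rescaled copy of a fixed smooth bump in each.

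Composed with $z$, these bumps span an invariant space of dimension $K^q>D$. On this space $\|f\|_{H^s}\le CK^s\|f\|$, by disjointness of supports for integer $s$ and by interpolation in general. Some nonzero member is orthogonal to $V$. Hence
$$\sup\{\operatorname{dist}(f,V):f\in H^s_G,\ \|f\|_{H^s}\le1\}\ge cD^{-s/q}.\tag{10}$$

**(b)** Let $P_k$ be the orthogonal projection onto $\mathcal F^k_{\rm CAN}(\pi)$, a space of dimension at most $Ck^m$. By (10), the operators $k^{sm/q}(\log k)(I-P_k):H^s_G\to L^2$ have unbounded norms. The uniform boundedness principle gives one $f$ on which they are unbounded. This $f$ is not $\beta$-aligned for any $\beta>sm/q$.

**(c)** Registration takes values in the $q$-dimensional sphere $S\cap(\mathfrak gv)^\perp$. Thus $\mathcal F^k_{\rm CAN}(\pi_0)$ has dimension at most $Ck^q$, and it contains $\mathcal F^k_{\rm GA}$. Apply (10). ∎

## E Proof of Theorem 5

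We start with two observations used in (a) and (b).

*Uniformity.* Suppose every function in a closed subspace $X\subseteq H^s_G$ is $(\beta,a)$-aligned with $\pi$. The continuous seminorms
$$N_k(f)=\inf_{p\in\mathcal F^k}\big\{k^\beta\|f-p\circ\pi\|+e^{-k^a}\|p\|_\infty\big\}$$
are pointwise bounded on $X$, and hence uniformly bounded. So for every $f\in X$ and every $k$, some $p\in\mathcal F^k$ satisfies
$$\|f-p\circ\pi\|\le Ck^{-\beta}\|f\|_{H^s},\qquad\|p\|_\infty\le Ce^{k^a}\|f\|_{H^s}.\tag{11}$$

*Local dimension.* On $S$, the even and odd parts of $p\in\mathcal F^k$ are restrictions of homogeneous polynomials of degree at most $k$. Both are bounded by $\|p\|_\infty$. By Kellogg's inequality, their $j$th derivatives in any unit direction are at most $k^j\|p\|_\infty$ on $S$.

Put $\ell=\lceil k^a\rceil$. By Taylor expansion and (1), on any subset of $S$ of diameter at most $C/k$, the function $p$ is within
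$$2\|p\|_\infty(eC/\ell)^\ell\tag{12}$$
of a polynomial of degree at most $\ell$, for large $k$. This error tends to zero if $\|p\|_\infty\le k^{O(1)}e^{k^a}$. The polynomials of degree at most $\ell$ have dimension at most $D=(k^a+2)^d$.

**(a)** Choose $\gamma$ and $a$ with
$$\max\{1,r/q\}<\gamma<\beta/s,\qquad0<a<\frac{(q\gamma-r)(\gamma-1)}{d\gamma}.$$
Suppose the conclusion fails for some $\pi$. Then (11) holds for all targets supported in $\Omega$.

In tube coordinates, $\pi$ selects a point $(z,o(z))$ on each orbit, where $o(\cdot)$ is Borel. Let $Z$ be uniform on $[0,1)^q$. Let $Z_i$ be the dyadic cube of side $2^{-i}$ containing $Z$. Let $W_i$ be the dyadic cube of side $2^{-i}$ in $\mathbb R^d$ containing $o(Z)\in O$. Since $O$ is a compact $r$-dimensional submanifold, the entropies in bits satisfy
$$H(Z_i)=qi,\qquad H(W_i)\le ri+C.$$
We claim that, as $i\to\infty$,
$$H(Z_{\lfloor\gamma i\rfloor}\mid Z_i,W_i)\le adi+o(i).\tag{13}$$

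Put $k=2^i$ and $K=2^{\lfloor\gamma i\rfloor}$. For each value $c$ of $(Z_i,W_i)$, let $E_c\subseteq[0,1)^q$ be the corresponding event. Its representatives form a subset of $S$ of diameter at most $C/k$. Let $V_c\subseteq L^2(E_c)$ consist of the polynomials of degree at most $\ell$ on $\mathbb R^d$, evaluated at these representatives. Then $\dim V_c\le D$. Set $V=\bigoplus_cV_c$. For the rest of (a), distances are taken in $L^2([0,1]^q)$.

For each dyadic cube $I$ of side $1/K$, put $e_I=K^{q/2}\mathbf 1_I$. Given $\delta>0$, rescaling one smooth bump gives functions $\psi_I$, supported in $I$, within $\delta$ of $e_I$, and with $\|\psi_I\|_{H^s}\le C_\delta K^s$. Apply (11) to $\psi_I\circ z$, and then (12) on each cell. Since $K^sk^{-\beta}\to0$ and $\delta$ is arbitrary,
$$\delta_i:=\max_I\operatorname{dist}(e_I,V)\longrightarrow0.$$

For each pair $(c,I)$ with $|E_c\cap I|>0$, let $u_{c,I}$ be the normalized indicator of $E_c\cap I$. Call the pair *good* if $\operatorname{dist}(u_{c,I},V_c)^2\le1/2$. For fixed $c$, the $u_{c,I}$ are orthonormal, so their squared projections onto $V_c$ sum to at most $D$. Thus at most $2D$ cubes are good for $c$. Moreover,
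$$\delta_i^2\ge K^{-q}\sum_I\operatorname{dist}(e_I,V)^2=\sum_{c,I}|E_c\cap I|\operatorname{dist}(u_{c,I},V_c)^2.$$
The random pair is therefore bad with probability at most $2\delta_i^2$. Conditioning on whether it is good bounds the left side of (13) by
$$1+\log_2(2D)+2\delta_i^2q\gamma i=adi+o(i).$$
This proves the claim.

Now fix $T$, and set $i_0=i$ and $i_{j+1}=\lfloor\gamma i_j\rfloor$. For $j<T$, the variable $W_{i_j}$ is a function of $W_{i_{T-1}}$. The chain rule and (13) give
$$\begin{aligned}qi_T&\le H(W_{i_{T-1}})+H(Z_{i_0})+\sum_{j<T}H(Z_{i_{j+1}}\mid Z_{i_j},W_{i_j})\\&\le ri_{T-1}+qi_0+ad\sum_{j<T}i_j+o(i).\end{aligned}$$
Divide by $\gamma^{T-1}i$. Let $i\to\infty$, and then $T\to\infty$. We obtain $q\gamma\le r+ad\gamma/(\gamma-1)$, which contradicts the choice of $a$.

**(b)** Choose $1<\gamma<\beta/s$ and $0<a<(\gamma-1)/d$, and suppose (11) holds on $H^s_G$. Let $\varrho(x)$ be the geodesic distance to the fixed point. It is invariant, so $\pi$ preserves it.

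Put $K=k^\gamma$, and fix a nonzero $\psi\in C_c^\infty(0,1)$. Normalize in $L^2(\mu)$ the functions $\psi(K\varrho-j)$, for integers $1\le j\le K/k-1$. They are invariant, orthonormal and supported in the cap $\{\varrho\le1/k\}$. On their supports $\varrho\ge1/K$, so differentiation and interpolation bound their $H^s$ norms by $CK^s$.

By (11) and (12), each of them is within $o(1)$, uniformly in $j$, of the space
$$\{\mathbf 1_{\{\varrho\le1/k\}}\cdot(P\circ\pi):\deg P\le\ell\}.$$
This space has dimension at most $D$. Summing squared projections gives $(1-o(1))k^{\gamma-1}\le(k^a+2)^d$, a contradiction.

**(c)** Put $\gamma=\beta/s<r/q$. For a large integer $b$, let $B_1=b^r$ and $B_2=2b^q$, so that
$$\gamma':=\log B_1/\log B_2>\gamma.$$
Identify an open subset of $O$ with $(-2,3)^r$.

The sets $\{0,\dots,B_1-1\}^q$ and $\{0,2,\dots,B_2-2\}^r$ both have $b^{qr}$ elements. Fix a bijection $\iota$ between them. For $z\in[0,1)^q$ with standard expansion $z=\sum_{j\ge1}z^{(j)}B_1^{-j}$, define
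$$o(z)=\sum_{j\ge1}\iota(z^{(j)})B_2^{-j}\in[0,1]^r.$$
Let $\pi$ select $(z,o(z))$ on these orbits. On the other orbits in $U$, select $(z,o_*)$ for a fixed $o_*\notin(-1,2)^r$. Outside $U$, use $\pi_0$.

Consider the half-open grid cubes $I$ of side $B_1^{-i}$. Since all digits of $o(z)$ are even, the sets $o(I)$ are pairwise at distance at least $B_2^{-i}$. By mollification, there are smooth functions $\chi_I$ with disjoint supports in $(-1,2)^r$ such that $\chi_I=1$ on $o(I)$ and $\|\chi_I\|_{C^j}\le C_jB_2^{ij}$.

Write the target as $f=h\circ z$, normalized by $\|f\|_{H^s}\le1$. Take the polynomials $T_I$ from (F4). They and their derivatives are bounded by $CB_1^{i(s+q/2)}$ on $(-1,2)^q$. Let $\zeta$ be a smooth cutoff, supported in $(-1,2)^q$ and equal to one on $[0,1]^q$. Define
$$\Phi(z,o)=\zeta(z)\sum_I\chi_I(o)T_I(z),$$
extended by zero outside $U$. Then $\Phi\circ\pi$ equals $T_I(z)$ over each $I$ and vanishes elsewhere. Therefore
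$$\|\Phi\circ\pi-f\|\le CB_1^{-is},\qquad\|\Phi\|_{C^j}\le C_jB_1^{i(s+q/2)}B_2^{ij}.$$

For $k\ge2$, choose $i=\lceil\gamma\log k/\log B_1\rceil$. The first bound becomes $Ck^{-\beta}$. By (F1), some $p_k\in\mathcal F^k$ satisfies
$$\|p_k-\Phi\|_\infty\le C_jk^{\gamma(s+q/2)-j(1-\gamma/\gamma')}.$$
For a large fixed $j$, this is $O(k^{-\beta})$. Hence $\|p_k\circ\pi-f\|=O(k^{-\beta})$ and $\|p_k\|_\infty=O(k^{\gamma(s+q/2)})$. ∎

## F Proof of Corollary 7

We use Theorem 11.3 of Györfi et al. (2002). Suppose $\|f^\star\|_\infty\le B$ and the conditional noise variance is at most $\sigma^2$. Then least squares over any finite-dimensional function space $V$, clipped to $[-B,B]$, has expected squared error at most
$$C\max\{\sigma^2,B^2\}\frac{(1+\log n)\dim V}{n}+8\operatorname{dist}(f^\star,V)^2.$$
Take $V=\mathcal F^k_{\rm CAN}(\pi)$, and apply (F1) and Theorem 3(a). This gives the stated bound.

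By Theorem 3(c), every estimator with values in $\mathcal F^k_{\rm GA}$ has worst-case risk at least $ck^{-2s}$. If $G$ is infinite, then $m>q$, so the bias term of our bound is $o(k^{-2s})$. The variance term is at most $\frac c2k^{-2s}$ when $n/\log n\ge C(1+\sigma^2)k^{2s+m}$ with $C$ large enough. ∎
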